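# Sparseness vs Estimating Conditional Probabilities with Many Classes: Two Coefficients per Example Suffice

Claude

*Autonomous unpublished manuscript*

**Abstract**

A kernel classifier that estimates all conditional probabilities turns almost every noisy example into a support vector. With $K$ classes, however, a support vector carries a whole vector of coefficients, and we ask how many of these must be non-zero. Softmax uses $K$ and hierarchical softmax about $\log_2 K$. We show that the answer does not grow with $K$. There is a convex loss with $O(K^3)$ outputs that estimates every conditional distribution and whose gradient, wherever it exists, has at most two non-zero entries. One entry is not enough, and a loss with two entries that treats the labels symmetrically needs exponentially many outputs. For the Gaussian kernel, we prove that the asymptotic average number of non-zero coefficients has infimum one, which is not attained. For differentiable coercive losses we determine the infimum to within $1/K$.

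**Keywords:** kernel methods, multiclass classification, sparseness, estimating conditional probabilities, extended formulations

## 1. Introduction

Let $T=((x_1,y_1),\dots,(x_n,y_n))$ be an i.i.d. sample from a distribution $P$ on $\mathcal X\times[K]$, where $\mathcal X\subset\mathbb R^d$, $[K]=\{1,\dots,K\}$ and $K\ge3$. A multiclass kernel classifier fits $m$ real functions, its *outputs*, by solving

$$f_{T,\lambda}=\arg\min_{f\in H^m}\ \lambda\|f\|^2+\frac1n\sum_{i=1}^n\ell_{y_i}(f(x_i)).\tag{1}$$

The space $H$ is the reproducing kernel Hilbert space of a kernel $k$, and each $\ell_y:\mathbb R^m\to[0,\infty)$ is convex. The solution has the form

$$f_{T,\lambda}(x)=\sum_{i=1}^n\alpha_i\,k(x,x_i),\qquad \alpha_i\in\mathbb R^m.\tag{2}$$

For two classes, Bartlett and Tewari (2007), building on Steinwart (2003, 2004), showed that sparseness is lost wherever the loss allows the conditional probability to be recovered: asymptotically, all examples there have $\alpha_i\neq0$. With many classes this says little about the size of the classifier. The number of coefficients to be stored, and of multiplications in (2), is the total number $N(f_{T,\lambda})$ of non-zero entries of $\alpha_1,\dots,\alpha_n$. Even if every example is a support vector, $N/n$ could be anywhere between $1$ and $m$.

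The known losses suggest that $N/n$ must grow with $K$. It equals $K$ for softmax. Sparsemax (Martins and Astudillo, 2016) saves coefficients only for labels whose estimated probability is zero. Hierarchical softmax (Morin and Bengio, 2005) uses one coefficient for each node on the path to the label. Its average is at least the entropy of the label, and the Huffman tree is the best binary tree (Wydmuch et al., 2018; see also Busa-Fekete et al., 2019).

The sparser losses in use give up consistency. The loss of Crammer and Singer (2001) has at most two non-zero partial derivatives, and the binary encoded loss of Ramaswamy et al. (2015) has at most one. These identify a label of probability above $1/2$ but do not estimate probabilities, and the first is known to be inconsistent even for classification (Tewari and Bartlett, 2007). One can also fit a binary model to each pair of consecutive labels, in the manner of Begg and Gray (1984). This uses two coefficients per example, but it fails as soon as an intermediate label has conditional probability zero. Sampling methods (e.g., Mikolov et al., 2013) randomize the objective and so fall outside (1), as subsampling does in the binary theory.

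Does estimating all $K$ probabilities require a growing number of coefficients per example? If not, what is the least number that can be guaranteed, and what is the least average? Does it matter whether the loss is differentiable?

We show that the least number that can be guaranteed is exactly two. Our loss has $K^2(K+1)/2$ outputs (Theorem 4). It uses an ordering of the labels, and some asymmetry is unavoidable, since a symmetric loss with the same properties needs at least $\binom K{\lfloor K/2\rfloor}$ outputs (Theorem 5). The average can be brought arbitrarily close to one, but not to one (Theorems 7 and 8). For example,

$$\ell_y(t)=-t_y+M\Big(\log\sum_{j=1}^Ke^{t_j}\Big)_+\tag{3}$$

estimates all conditional probabilities and gives $N/n\to1+(K-1)/M$. For differentiable coercive losses, the best average lies between $1+(K-2)\,\mathbb E\eta_{\min}$ and $1+(K-1)\,\mathbb E\eta_{\min}$, where $\eta_{\min}(x)>0$ is the conditional probability of the least likely label (Theorem 9). These results concern the size of the trained classifier and make no claim about training time.

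## 2. Notation and Known Results

Let $\Delta\subset\mathbb R^K$ be the probability simplex, with vertices $e_y$. Let $\eta(x)\in\Delta$ be the conditional distribution of the label. We write $s_+=\max\{s,0\}$, and $\|g\|_0$ for the number of non-zero entries of $g$. A *loss* is always a family of convex functions $\ell_y:\mathbb R^m\to[0,\infty)$. For $p\in\Delta$ define

$$C(p,t)=\sum_yp_y\ell_y(t),\qquad C^*(p)=\inf_tC(p,t),\qquad F^*(p)=\arg\min_tC(p,t).$$

A sequence $(t^r)$ is *$p$-minimizing* if $C(p,t^r)\to C^*(p)$. The loss *estimates conditional probabilities* if there is a measurable map $\psi:\mathbb R^m\to\Delta$ such that $\psi(t^r)\to p$ for every $p\in\Delta$ and every $p$-minimizing sequence. In that case no sequence is minimizing for two different distributions.

A loss is *$s$-sparse* if each $\ell_y$ is a maximum of finitely many convex functions, each depending on at most $s$ outputs. Its gradient then has at most $s$ non-zero entries wherever it exists. Every loss has an $s$-sparse minorant,

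$$\ell^{[s]}_y(t)=\max_{|J|\le s}\ \inf\{\ell_y(t'):t'_j=t_j\text{ for }j\in J\}.$$

This dominates every minorant of $\ell_y$ that depends on at most $s$ outputs. In particular, $\ell^{[s]}=\ell$ if $\ell$ is $s$-sparse.

We use two facts about finitely many real-valued convex functions (Rockafellar, 1970, Theorems 16.4 and 16.5). An affine minorant of their sum is a sum of affine minorants of the individual functions. An affine minorant of their maximum is a convex combination of such minorants.

Whenever we discuss (1), we assume:

(A1) $k$ is a Gaussian kernel on $\mathbb R^d$, $\mathcal X$ is compact, and the marginal distribution of $x$ has a Lebesgue density.

Then $H$ is dense in $C(\mathcal X)$, its balls are precompact there, its elements are real analytic on $\mathbb R^d$, and Gram matrices of distinct points are invertible (Steinwart and Christmann, 2008, Chapter 4). Also $\sup_x\|f(x)\|\le\|f\|$. Hence elements of $H$ are uniform limits of finite kernel expansions and vanish at infinity.

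Let $R_P(f)=\mathbb E\,\ell_y(f(x))$, let $R_T$ be its empirical version, and let $R^*=\mathbb E\,C^*(\eta(x))$. Finitely valued functions approach the risk $R^*$, and they are bounded almost everywhere limits of continuous functions. Density therefore gives $\inf_{H^m}R_P=R^*$. Consequently the minimizer $f_{P,\lambda}$ of $\lambda\|f\|^2+R_P(f)$ satisfies $R_P(f_{P,\lambda})\to R^*$ as $\lambda\to0$.

A statement holds for *$\lambda_n\to0$ sufficiently slowly* if there is a sequence $\lambda_n^*\to0$, depending on $P$ and the loss, such that it holds whenever $\lambda_n\to0$ and $\lambda_n\ge\lambda_n^*$. We write $o_P(1)$ for a term that tends to zero in probability.

## 3. Preliminary Results

Our lower bounds come from the linear relations among optimal dual variables. The idea is related to the dimension bound of Ramaswamy and Agarwal (2016).

A *certificate* for $p$ is a finite family of weights $\pi_i>0$, labels $y_i$ and affine functions $A_i\le\ell_{y_i}$ such that

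$$\sum_i\pi_ie_{y_i}=p,\qquad \sum_i\pi_iA_i\equiv C^*(p).$$

We write $g_i$ for the slope of $A_i$, so that $\sum_i\pi_ig_i=0$.

**Lemma 1** *Let $p\in\Delta$.*

1. *If $\inf_t\sum_yp_y\ell_y^{[s]}(t)=C^*(p)$, then $p$ has a certificate with $\|g_i\|_0\le s$ for all $i$. In particular, taking $s=m$, every $p$ has a certificate.*
2. *If $\ell$ estimates conditional probabilities, then in any certificate for $p$, a real relation $\sum_iv_ig_i=0$ implies that $\sum_iv_ie_{y_i}$ is a multiple of $p$.*

**Proof** (Part 1) The constant $C^*(p)$ is an affine minorant of $\sum_yp_y\ell_y^{[s]}$. Decompose it first over the sum and then over each maximum. An affine minorant of a function of the outputs in $J$ has its slope supported in $J$.

(Part 2) Let $(t^r)$ be $p$-minimizing. The weighted sum of the non-negative gaps $\ell_{y_i}(t^r)-A_i(t^r)$ tends to zero, so each gap does. For small $\epsilon>0$ the weights $\pi_i'=\pi_i+\epsilon v_i$ are positive and $\sum_i\pi_i'A_i$ is constant. This constant is a lower bound for $\sum_i\pi_i'\ell_{y_i}$ and is approached along $(t^r)$. Thus $(t^r)$ is also minimizing for the distribution proportional to $\sum_i\pi_i'e_{y_i}$, which must therefore be $p$. ■

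**Corollary 2** *If $\ell$ estimates conditional probabilities and $p$ has at least three positive coordinates, then $\inf_t\sum_yp_y\ell^{[1]}_y(t)<C^*(p)$. In particular, $\ell$ is not $1$-sparse.*

**Proof** Otherwise $p$ has a certificate with all $\|g_i\|_0\le1$. Either some slope is zero, or two slopes point in opposite directions along one axis. In both cases there is a non-zero, non-negative relation involving at most two labels. This contradicts Lemma 1. ■

Call a loss *regular* if it is differentiable and $\sum_y\ell_y(t)\to\infty$ as $\|t\|\to\infty$.

**Lemma 3** *Suppose that $\ell$ estimates conditional probabilities, and that either $\ell$ is regular or $m=K-1$. Let $p_{\min}=\min_yp_y>0$. Then $p$-minimizing sequences are bounded. At each $t\in F^*(p)$ the loss is differentiable and*

$$\sum_yp_y\|\nabla\ell_y(t)\|_0\ge1+(K-2)\,p_{\min}.$$

**Proof** By averaging within labels, we can take a certificate with one affine function per label. By Lemma 1, the only relations among the slopes $g_1,\dots,g_K$ of any such certificate are the multiples of $p$. So any $K-1$ of the slopes are independent. If $m=K-1$, this gives $\max_y\langle g_y,t\rangle\ge c\|t\|$ for some $c>0$. Hence in both cases $C(p,t)\to\infty$ as $\|t\|\to\infty$.

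Let $t\in F^*(p)$ and choose $g_y\in\partial\ell_y(t)$ with $\sum_yp_yg_y=0$. The corresponding tangent planes form a certificate. Suppose that $m=K-1$ and that some $\partial\ell_y(t)$ contains a second point. Move $g_y$ slightly towards that point. The other slopes form a basis, so the new slopes satisfy a positive relation that is not proportional to $p$. Then $t$ is optimal for two distributions, which is impossible. This proves differentiability.

Since the slopes have rank $K-1$, at least $K-1$ coordinates occur in their supports. Since $\sum_yp_yg_y=0$, each of these occurs at least twice. Thus $\sum_y(\|g_y\|_0-1)\ge K-2$. Every term of this sum is non-negative, and the bound follows. ■

## 4. Two-Sparse Losses

One can picture a two-sparse loss as a chain of outputs whose links are labels. At a minimizer, adjacent links exert equal and opposite forces on the output they share. A label of probability $p_y$ placed between two frequent labels would then need a gradient of order $1/p_y$. Rare labels must therefore be moved to an end of the chain, whichever labels they are.

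The direct way to do this is to record the set of labels already used, which takes about $2^K$ outputs. We avoid this by letting the chain pass through the labels several times, each time collecting those whose loss is below a fixed threshold. The main task is to ensure that no label is near a threshold in use.

### 4.1 Construction

Set $\delta=1/(40K)$ and $L=40K^2+1$. Let $\chi(s)=(s+\delta)^2/(4\delta)$ for $|s|\le\delta$, and $\chi(s)=s_+$ otherwise. This function is convex, non-decreasing and continuously differentiable, and $s_+\le\chi(s)\le s_++\delta$. For $u\in\mathbb R^K$ and $j\in[K]$ define

$$h_j=L^j\Big(\sum_y\chi(u_y+j)-\frac{j^2}2\Big),\qquad S_j=h_j+\chi(S_{j+1}),\tag{4}$$

where $S_{K+1}=-\infty$ and $\chi(-\infty)=0$. The function $\Phi(u)=S_1$ is convex, continuously differentiable and non-decreasing in each coordinate. It is negative when all coordinates are sufficiently negative. The set

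$$U=\{u:\Phi(u)\le0\}$$

will contain the negated loss vectors. It is a smoothed relative of the polymatroid of the permutahedron, and Step 1 below adapts the classical fact that the tight sets of that polyhedron are nested (cf. Edmonds, 1970).

For $1\le a\le b\le K$ put

$$\Gamma_{ab}(s)=\sum_{j=a}^bL^j\chi(s+j),\qquad \gamma_{ab}(s)=L^b(s+b)+\sum_{j=a}^{b-1}L^j\chi(s+j),\qquad\theta_{ab}=\sum_{j=a}^b\frac{L^jj^2}2 .$$

Then $\sum_{j=a}^bh_j=\sum_y\Gamma_{ab}(u_y)-\theta_{ab}$. The function $\gamma_{ab}$ is a convex increasing bijection of $\mathbb R$ with $\gamma_{ab}\le\Gamma_{ab}$, and

$$\Gamma_{ab}(s)=\gamma_{ab}(s)\ \text{ for } s\ge-b+\delta,\qquad \Gamma_{ab}(s)=0\ \text{ for } s\le-b-\delta.\tag{5}$$

There is one output $t_{aby}$ for each $a\le b$ and each label $y$. Define

$$I_{aby}=\max\Big\{0,\ \max_{z<y}t_{abz},\ \max_{c>b,\ z\in[K]}\chi(t_{b+1,c,z}-\theta_{b+1,c})\Big\},$$

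omitting empty maxima. Let $O_{aby}=t_{aby}$ for $a>1$, and $O_{1by}=\min\{t_{1by},\theta_{1b}\}$. The loss is

$$\ell_y(t)=\max_{a\le b}\ \big[-\gamma_{ab}^{-1}(O_{aby}-I_{aby})\big].\tag{6}$$

### 4.2 Result About Two-Sparse Losses and Its Proof

**Theorem 4** *Formula (6) defines a two-sparse convex loss with $K^2(K+1)/2$ outputs that estimates conditional probabilities.*

**Proof** The difference $O_{aby}-I_{aby}$ is a minimum of finitely many concave functions of at most two outputs. The function $-\gamma_{ab}^{-1}$ is finite, convex and decreasing. So $\ell_y$ is finite, convex and two-sparse. Moreover, $\ell_y(t)\le-u_y$ for all $y$ if and only if

$$O_{aby}\ge I_{aby}+\gamma_{ab}(u_y)\quad\text{for all }a\le b\text{ and all }y.\tag{7}$$

The first three steps show that (7) has a solution $t$ exactly when $u\in U$. The fourth uses the smoothness of $\Phi$ to recover probabilities.

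*Step 1.* We show that the thresholds in use are separated from all coordinates of $u$. Fix $u$ with $\Phi(u)=0$. Let $b^*$ be the least $b\in[K]$ with $S_{b+1}\le-\delta$. Call $b$ a *break* if $1\le b\le b^*$ and $S_{b+1}<\delta$. We claim that, for every break $b$,

$$|u_y+b|>\delta\ \text{ for all }y,\qquad u_y>-b\ \text{ for some }y.\tag{8}$$

Since $\chi(s)\ge\max\{s,0\}$, the recursion (4) gives

$$h_1+\dots+h_j\le\Phi(u)=0\quad\text{for all }j\in[K].\tag{9}$$

The case $j=1$ shows that $u_y\le-1/2$ for every $y$. Hence $|h_j|\le K^2L^j$. Put $W_j=\sum_y(u_y+j)_+-j^2/2$, so that $W_0=0$. For $j\in[K]$,

$$\big|L^{-j}(h_1+\dots+h_j)-W_j\big|\le K\delta+\frac{K^2}{L-1}=\frac1{20}.\tag{10}$$

Thus $W_j\le1/20$ for $0\le j\le K$.

Let $b$ be a break. For $j<b$ we have $S_{j+1}>-\delta$, and so $\chi(S_{j+1})\le S_{j+1}+\delta$. Also $\chi(S_{b+1})\le\delta$. Therefore $0=\Phi(u)\le h_1+\dots+h_b+b\delta$, and (10) gives $W_b\ge-1/10$. Now consider

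$$\nu_j=\sum_y\min\{1,(u_y+j)_+\}=W_j-W_{j-1}+j-\tfrac12 .$$

We have $\nu_b\ge b-0.65$, which proves the second part of (8). If $b<K$, we also have $\nu_{b+1}\le b+0.65$.

Suppose that $|u_z+b|\le\delta$ for some $z$. The other labels contribute more than $b-1$ to $\nu_b$, so at least $b$ of them satisfy $u_y>-b$. This forces $b<K$ and $\nu_{b+1}\ge b+1-\delta$, a contradiction. Hence (8) holds.

*Step 2.* We solve (7) for $u\in U$. Set

$$t_{aby}=\chi(S_{b+1})+\sum_{z\le y}\Gamma_{ab}(u_z).$$

Since $\Gamma_{ab}\ge0$ and $\chi(s)\ge s$,

$$t_{aby}-\theta_{ab}\le\sum_{j=a}^bh_j+\chi(S_{b+1})\le S_a .$$

For $a=1$ this gives $t_{1by}\le\theta_{1b}$, so $O_{aby}=t_{aby}$ in all cases. The same inequality for the pairs $(b+1,c)$ gives $I_{aby}\le\chi(S_{b+1})+\sum_{z<y}\Gamma_{ab}(u_z)$. Therefore $O_{aby}-I_{aby}\ge\Gamma_{ab}(u_y)\ge\gamma_{ab}(u_y)$.

*Step 3.* We show that (7) has no solution when $\Phi(u)>0$. Suppose that it has one. Lower all coordinates of $u$ by the same amount until $\Phi(u)=0$. Every inequality in (7) is now strict.

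The breaks of the new $u$ divide $\{1,\dots,b^*\}$ into consecutive intervals $[a,b]$, each ending at a break. For $a\le j<b$ we have $S_{j+1}\ge\delta$, so

$$S_a=\sum_{j=a}^bh_j+\chi(S_{b+1}).\tag{11}$$

We prove, from the last interval to the first, that $O_{aby}>\theta_{ab}+S_a$ for some $y$.

First, $I_{aby}\ge\chi(S_{b+1})$ for every $y$. For the last interval this holds because $\chi(S_{b^*+1})=0$. For any other interval it follows from the induction hypothesis for the next interval $[b+1,c]$.

Next, let $B=\{z:u_z>-b\}$, which is non-empty by (8). Apply the strict inequalities (7) to the labels of $B$ in increasing order, using $I_{aby}\ge t_{abz}\ge O_{abz}$ for $z<y$. For $y=\max B$ we obtain

$$O_{aby}>\chi(S_{b+1})+\sum_{z\in B}\gamma_{ab}(u_z)=\chi(S_{b+1})+\sum_{z\in[K]}\Gamma_{ab}(u_z)=\theta_{ab}+S_a .$$

The first equality uses (5) and (8), and the second uses (11). This completes the induction. For the first interval it gives $O_{1by}>\theta_{1b}$, contrary to the definition of $O_{1by}$.

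*Step 4.* By Step 3, the vector $u(t)=-(\ell_1(t),\dots,\ell_K(t))$ always lies in $U$. On $U$ we have $h_1\le0$ and hence $u_y\le-1/2$, so the loss is non-negative. Together with Step 2, this gives $C^*(p)=-\sup_{u\in U}\langle p,u\rangle$. Define

$$\psi(t)=\frac{\nabla\Phi(u(t))}{\|\nabla\Phi(u(t))\|_1},$$

with a fixed arbitrary value where the gradient vanishes.

Let $(t^r)$ be $p$-minimizing. Obtain $\bar u^r$ from $u(t^r)$ by raising every coordinate below $-K-1$ to $-K-1$. This changes neither $\Phi$ nor $\nabla\Phi$, and it does not decrease $\langle p,\cdot\rangle$. The vectors $\bar u^r$ are bounded, and every limit point $\bar u$ maximizes $\langle p,\cdot\rangle$ over $U$. Since $\Phi$ takes negative values, the Karush–Kuhn–Tucker conditions give $p=\mu\nabla\Phi(\bar u)$ for some $\mu>0$. Continuity of $\nabla\Phi$ now gives $\psi(t^r)\to p$. ■

### 4.3 Symmetric Losses

A loss is *symmetric* if the permutations $\sigma$ of $[K]$ act on $\mathbb R^m$ by permutation matrices $P_\sigma$, with $\ell_{\sigma(y)}(P_\sigma t)=\ell_y(t)$. Softmax, sparsemax and the Crammer–Singer loss are symmetric. Symmetry is known to be costly in extended formulations of polytopes (Yannakakis, 1991; Kaibel et al., 2012), and the same happens here.

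**Theorem 5** *A symmetric two-sparse loss that estimates conditional probabilities has at least $\binom K{\lfloor K/2\rfloor}$ outputs. There is one with $2^K-2$ outputs.*

**Proof** (Lower bound) Let $p$ be uniform. Take a certificate with all $\|g_i\|_0\le2$, and replace it by the union of its images under all permutations, with the weights divided by $K!$. By Lemma 1, the rule $\Lambda g_i=e_{y_i}-p$ defines a linear map on the span of the slopes. Extend it by zero on the orthogonal complement. The resulting $K\times m$ matrix $\Lambda$ commutes with the action of the permutations. Its set of columns is therefore closed under rearrangement of entries.

Suppose that in every column some value occurs more than $\lceil K/2\rceil$ times. Subtract this value from the column. This gives a matrix $\Lambda'$ with at most $\lfloor K/2\rfloor-1$ non-zero entries per column. The vector $\Lambda'g_i-e_{y_i}$ has all entries equal and fewer than $K$ non-zero entries, so it is zero. Then $p=\Lambda'\sum_i\pi_ig_i=0$, which is absurd.

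Hence some column has no value occurring more than $\lceil K/2\rceil$ times. By log-convexity of the factorial, it has at least $\binom K{\lfloor K/2\rfloor}$ rearrangements, and all of them are columns of $\Lambda$.

(Upper bound) We realize the spherical scoring rule (see Gneiting and Raftery, 2007). Take an output $t_B$ for each non-empty proper subset $B$ of $[K]$, and set $t_\emptyset=0$ and $t_{[K]}=1$. Let

$$\Theta=\{(a,c):a^2+c^2=1,\ a\ge K^{-1/2},\ c\ge0\},\qquad u_y(t)=\min_{B\not\ni y}\ \min_{(a,c)\in\Theta}\frac{t_{B\cup\{y\}}-c\,|t_B|}{a}.$$

Then $\ell_y=1-u_y$ is convex, symmetric and two-sparse. For a unit vector $v\ge0$, the choice $t_B=(\sum_{y\in B}v_y^2)^{1/2}$ gives $u(t)\ge v$ by the Cauchy–Schwarz inequality.

Conversely, $\|u(t)_+\|\le1$ for every $t$. To see this, start from $B_0=\{y:u_y\le0\}$ and add the remaining labels $y_1,y_2,\dots$ in increasing order of $u_y$, obtaining sets $B_1,B_2,\dots$. Put $\rho_i=(u_{y_1}^2+\dots+u_{y_i}^2)^{1/2}$ and $\rho_0=0$. The pair $(a,c)=(u_{y_i},\rho_{i-1})/\rho_i$ lies in $\Theta$, so by induction

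$$t_{B_i}\ge a\,u_{y_i}+c\,|t_{B_{i-1}}|\ge\rho_i .$$

The last set is $[K]$, which proves the claim. Thus $\ell\ge0$ and $C^*(p)=1-\|p\|$. Along every $p$-minimizing sequence, $u(t^r)_+\to p/\|p\|$, and normalizing recovers $p$. ■

## 5. Asymptotic Number of Non-zero Coefficients

### 5.1 Dual Formulation

Under (A1) the coefficients in (2) are almost surely unique. The optimality condition for (1) is

$$\alpha_i=-\frac{g_i}{2\lambda n},\qquad g_i\in\partial\ell_{y_i}(f_{T,\lambda}(x_i)).\tag{12}$$

Even a two-sparse loss can have dense subgradients at its kinks. We control the number of examples at kinks by analyticity, following Steinwart (2004). The passage from the sample to the population follows Steinwart (2003) and Bartlett and Tewari (2007). Write $f_n=f_{T,\lambda_n}$.

**Lemma 6** *Assume (A1), and let $c(y,t)$ be bounded and upper semicontinuous in $t$. For $\lambda_n\to0$ sufficiently slowly, $R_T(f_n)$ and $R_P(f_n)$ tend to $R^*$ in probability, and*

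$$\frac1n\sum_ic(y_i,f_n(x_i))\le\limsup_{\lambda\to0}\mathbb E\,c(y,f_{P,\lambda}(x))+o_P(1).\tag{13}$$

*Moreover:*

1. *Suppose that $G$ is bounded and measurable, and that $\limsup_r\sum_yp_yc(y,t^r)\le G(p)$ for every $p$ and every $p$-minimizing sequence. Then the upper limit in (13) is at most $\mathbb E\,G(\eta(x))$.*
2. *If $Q$ is real analytic on $\mathbb R^m$ and $Q(0)\neq0$, then $P(Q(f(x))=0)=0$ for all $f\in H^m$. Hence the fraction of examples with $Q(f_n(x_i))=0$ is $o_P(1)$.*

**Proof** Fix an integer $r\ge1$ and let $\lambda$ range over $J_r=[1/(r+1),1/r]$. Comparison with $f=0$ puts $f_{T,\lambda}$ and $f_{P,\lambda}$ in a fixed ball of $H^m$. By precompactness, the supremum $\xi_n$ of $|R_T-R_P|$ over this ball tends to zero in probability. Strong convexity gives $\lambda\|f_{T,\lambda}-f_{P,\lambda}\|^2\le\xi_n$, and it also shows that $\lambda\mapsto f_{P,\lambda}$ is continuous.

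The functions $c^\beta(y,t)=\sup_{\|t'-t\|\le\beta}c(y,t')$ decrease to $c$ as $\beta\downarrow0$. For each $\lambda\in J_r$ choose $\beta>0$ such that replacing $c$ by $c^{2\beta}$ raises $\mathbb E\,c(y,f_{P,\lambda}(x))$ by at most $1/r$. Choose a neighbourhood of $\lambda$ on which $f_{P,\cdot}$ moves by less than $\beta$. Finitely many of these neighbourhoods cover $J_r$, and we apply the law of large numbers at their centres.

It follows that there is an $n_r$ such that, for $n\ge n_r$, with probability at least $1-1/r$, all $\lambda\in J_r$ satisfy

$$\frac1n\sum_ic(y_i,f_{T,\lambda}(x_i))\le\sup_{\lambda'\in J_r}\mathbb E\,c(y,f_{P,\lambda'}(x))+\frac2r,$$

and both risks of $f_{T,\lambda}$ are within $1/r$ of $R_P(f_{P,\lambda})$. Take $n_r$ increasing and set $\lambda_n^*=1/r$ for $n_r\le n<n_{r+1}$. This proves (13) and the convergence of the risks.

(Part 1) The conditional excess risk of $f_{P,\lambda}$ tends to zero in $L^1$. So every sequence $\lambda\to0$ has a subsequence along which $f_{P,\lambda}(x)$ is $\eta(x)$-minimizing for almost every $x$. Fatou's lemma gives the bound.

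(Part 2) The function $Q\circ f$ is analytic on $\mathbb R^d$ and tends to $Q(0)\ne0$ at infinity. Its zero set is therefore Lebesgue null. Now apply (13) to the indicator of $\{Q=0\}$. ■

If the loss estimates conditional probabilities, the convergence $R_P(f_n)\to R^*$ and the same subsequence argument show that $\psi(f_n(x))\to\eta(x)$ in probability.

### 5.2 Results About the Number of Coefficients and Their Proofs

Throughout this section we assume (A1) and let $\lambda_n\to0$ sufficiently slowly.

**Theorem 7** *Each of the following losses estimates conditional probabilities, and the stated conclusion holds for every $P$ satisfying (A1).*

1. *Let $\ell$ be the loss (6). There is a vector $t^\circ$, independent of $P$, such that for the loss $\ell(\cdot+t^\circ)$ the fraction of examples with $\|\alpha_i\|_0>2$ tends to zero in probability.*
2. *For the loss (3) with $M>1$ and $M\ne K$,*

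$$\frac{N(f_n)}n\to1+\frac{K-1}M\quad\text{in probability.}$$

**Proof** (Part 1) The loss (6) is semialgebraic. The points where it is not differentiable form a semialgebraic null set, and so lie in the zero set of a non-zero polynomial $Q$ (Bochnak et al., 1998, Chapter 2). Choose $t^\circ$ with $Q(t^\circ)\neq0$. Translation preserves the properties in Theorem 4. The claim follows from (12) and part 2 of Lemma 6, applied to $Q(\cdot+t^\circ)$.

(Part 2) Put $Z(t)=\sum_je^{t_j}$ and $q_j(t)=e^{t_j}/Z(t)$. We have $\ell_y\ge-\log q_y$, with equality when $Z=1$. So $C^*$ is the Shannon entropy, and $C(p,t)-C^*(p)\ge\mathrm{KL}(p\,\|\,q(t))$. We may therefore take $\psi=q$.

The gradient of $\ell_y$ is $-e_y$ where $Z<1$, and $Mq-e_y$ where $Z>1$. Let $Q=(Z-1)\prod_y(Me^{t_y}-Z)$, so that $Q(0)\ne0$. Outside $\{Q=0\}$ the gradient has exactly one non-zero entry in the first case and exactly $K$ in the second.

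By Lemma 6, the loss is almost surely differentiable at $f_{P,\lambda}(x)$. For $h\in H$, optimality in the direction $(h,\dots,h)$ gives

$$\mathbb E\big[\big(M\,\mathbf 1\{Z(f_{P,\lambda}(x))>1\}-1\big)h(x)\big]=-2\lambda\langle f_{P,\lambda},(h,\dots,h)\rangle .$$

The right side tends to zero because $\|f_{P,\lambda}\|=O(\lambda^{-1/2})$. Taking $h$ uniformly close to $1$ on $\mathcal X$ shows that $P(Z(f_{P,\lambda}(x))>1)\to1/M$. Applying (13) to the indicators of $\{Z\ge1\}$, $\{Z\le1\}$ and $\{Q=0\}$ completes the proof. ■

The loss (3) is the cross-entropy plus the quantile loss of Koenker and Bassett (1978) applied to $\log Z$, which explains the fraction $1/M$. Penalizing $\log Z$ is the idea of self-normalization (Devlin et al., 2014; Andreas and Klein, 2015). The quadratic penalty used there leaves the gradient dense.

The next theorem shows that neither part of Theorem 7 can be improved to one coefficient.

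**Theorem 8** *Let $\ell$ be any loss that estimates conditional probabilities. Suppose that $\eta(x)$ almost surely has at least three positive coordinates. Then the fraction of examples with $\alpha_i=0$ is $o_P(1)$. There is also a $\kappa>0$ such that the fraction with $\|\alpha_i\|_0\ge2$ is at least $\kappa-o_P(1)$. In particular, $N(f_n)/n\ge1+\kappa-o_P(1)$.*

**Proof** Let $c(y,t)$ be the indicator that $t$ minimizes $\ell_y$. If $p$ is not a vertex, then $c(y,t^r)=0$ eventually along every $p$-minimizing sequence, since otherwise a subsequence would also be $e_y$-minimizing. Lemma 6 and (12) give the first claim.

By Corollary 2, the optimal risk of $\ell^{[1]}$ is smaller than $R^*$. Fix $f\in H^m$ whose $\ell^{[1]}$-risk satisfies $R_P^{[1]}(f)<R^*$. Let $B>0$ bound all $\ell_y(f(x))$ on $\mathcal X$. With $g_i$ as in (12), put

$$A_i(t)=\ell_{y_i}(f_n(x_i))+\langle g_i,t-f_n(x_i)\rangle.$$

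The reproducing property gives

$$\frac1n\sum_iA_i(f(x_i))=R_T(f_n)-2\lambda_n\langle f_n,f-f_n\rangle\ge R_T(f_n)-\lambda_n\|f\|^2 .$$

If $\|g_i\|_0\le1$, then $A_i\le\ell^{[1]}_{y_i}$. For the other examples, $A_i(f(x_i))\le B$. Their fraction is therefore at least

$$\frac{R_T(f_n)-\lambda_n\|f\|^2-R_T^{[1]}(f)}B,$$

which tends in probability to $\kappa=(R^*-R_P^{[1]}(f))/B$. ■

The loss (3) has a kink, and it has one more output than the dimension of $\Delta$. Our last result describes what happens for regular losses, and for losses without the extra output.

**Theorem 9** *Suppose that $\eta_{\min}(x)=\min_y\eta_y(x)$ is almost surely positive.*

1. *If $\ell$ estimates conditional probabilities, and either $\ell$ is regular or $m=K-1$, then*

$$N(f_n)/n\ge1+(K-2)\,\mathbb E\eta_{\min}(x)-o_P(1).$$

2. *For every $\epsilon>0$ there is an infinitely differentiable regular loss with $K$ outputs that estimates conditional probabilities and satisfies*

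$$N(f_n)/n\le1+(K-1)\,\mathbb E\eta_{\min}(x)+\epsilon+o_P(1).$$

**Proof** (Part 1) The function $s(y,t)=\min\{\|g\|_0:g\in\partial\ell_y(t)\}$ is lower semicontinuous, because the subdifferential is locally bounded and has a closed graph. By Lemma 3, every $p$-minimizing sequence with $p_{\min}>0$ satisfies

$$\liminf_r\sum_yp_ys(y,t^r)\ge1+(K-2)p_{\min}.$$

Apply Lemma 6 to $c=-s$.

(Part 2) We arrange that, at most points $x$, a single label of nearly minimal probability has a dense gradient. Let $\rho$ be a non-negative, infinitely differentiable convex function that vanishes exactly on $(-\infty,1]$. For $w_y\in(0,1]$, $0<\tau\le1/2$ and $M>0$, set

$$D_y(t)=\|t\|^2-\tau w_yt_y^2,\qquad \ell_y(t)=-t_y+M\rho(D_y(t))+\text{const}.$$

Each $\ell_y$ is convex and tends to infinity with $\|t\|$, and we choose the constant to make it non-negative.

Let $p\in\Delta$ and $t\in F^*(p)$. Put $\mu_y=Mp_y\rho'(D_y)$ and $\mu=\sum_y\mu_y$. Stationarity reads

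$$p_y=2t_y(\mu-\tau w_y\mu_y).\tag{14}$$

Hence $\mu>0$ and $t\ge0$, and $p_y$ is proportional to $t_y/(1+2\tau w_yMt_y\rho'(D_y))$. Replacing $t_y$ by $(t_y)_+$ in this expression and normalizing defines a map $\psi$ that is continuous at every minimizer. Since minimizing sequences are bounded, the loss estimates conditional probabilities.

Equation (14) also gives

$$\frac{p_y}{2\mu}\le t_y\le\frac{p_y}{2\mu(1-\tau)}.$$

Since $\mu>0$, we have $\|t\|>1$, and therefore $\mu<1$. Consequently $\rho'(D_y)\le1/(Mp_y)$ when $p_y>0$. Moreover, whenever the right side below is positive,

$$D_y-D_z=\tau(w_zt_z^2-w_yt_y^2)\ge\frac\tau4\Big(w_zp_z^2-\frac{w_yp_y^2}{(1-\tau)^2}\Big).\tag{15}$$

Fix $\zeta\in(0,1)$. Choose $w_y\in[1-\zeta,1]$ so that the numbers $w_y\eta_y(x)^2$ are almost surely distinct. This excludes only countably many values of each ratio $w_y/w_z$. Let $y^*(x)$ be the label with the smallest such number. Then $\eta_{y^*}\le\eta_{\min}/\sqrt{1-\zeta}$.

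Choose $\tau$, and then $\beta>0$, so small that the following event has probability at least $1-\zeta$: we have $\eta_{\min}\ge\beta$, and for $p=\eta(x)$ and $y=y^*$ the right side of (15) is at least $\beta$ for all $z\ne y^*$. Finally, choose $M>1/(\beta\rho'(1+\beta))$. On this event, every minimizer has $D_{y^*}<1+\beta$, and hence $D_z<1$ for all $z\neq y^*$.

The upper semicontinuous function $c(y,t)=1+(K-1)\mathbf 1\{D_y(t)\ge1\}$ bounds $\|\nabla\ell_y(t)\|_0$. Lemma 6 now gives

$$\frac{N(f_n)}n\le1+(K-1)\Big(\frac{\mathbb E\eta_{\min}}{\sqrt{1-\zeta}}+\zeta\Big)+o_P(1).$$

Taking $\zeta$ small proves the theorem. ■

## 6. Conclusion

Estimating conditional probabilities forces almost every noisy example to be a support vector, but the number of coefficients it carries need not grow with the number of classes. Two can be guaranteed, one cannot, and the average can be as close to one as we wish. The guarantee of two needs only polynomially many outputs, provided that the loss breaks the symmetry between the labels.

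Several questions remain open. The constants in (6) grow like $K^{2K}$ up to exponential factors, and we do not know whether a two-sparse loss with polynomially many outputs can be well conditioned, or whether $O(K)$ outputs suffice. The bounds in Theorem 9 differ by $\mathbb E\eta_{\min}\le1/K$, and the loss in its second part is tuned to $P$. We do not know whether, for each $K$, a single differentiable loss can estimate conditional probabilities and keep the average below an absolute constant for all distributions.
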